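\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{definition}[lemma]{Definition}
\newcommand{\X}{\mathbb{X}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\inn}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Worst-Case Actuator Design for the Kuramoto--Sivashinsky Equation: Exact Cheap-Control Asymptotics and Polynomial Cost with One Actuator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Infinite-horizon, worst-case actuator design with quadratic cost is studied for the clamped Kuramoto--Sivashinsky equation on the unit interval, with anti-diffusion $\lambda\ge2$. The actuator shape ranges over a Lipschitz ball, and inputs are open-loop and unconstrained. With one actuator, and in the limit of vanishing input weight, the optimal cost over the $L^2$ ball of radius $R$ is at most $R/\sqrt3$ for every $\lambda$. It is asymptotic to $R/\sqrt3$ as $R/\lambda\to\infty$. With unit input weight, one actuator depending only on $\lambda$ brings every initial state $w_0$ to rest asymptotically, at cost at most $C\|w_0\|+\lambda^K$ with $C$ and $K$ absolute. For the linearized equation and large $\lambda$, every single actuator has a worst-case cost that is exponential in $\sqrt\lambda$ or worse, even when the input is free.
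\end{abstract}

\section{Introduction}

The shape of an actuator limits what any controller can achieve in a distributed parameter system. For linear systems, the choice of this shape has a developed theory; see, for example, \cite{morris,ptz,kks,tz}. That theory is pessimistic about strongly unstable plants. With a fixed number of actuators, the optimal quadratic cost grows exponentially with the number of unstable modes \cite{summers}. A related growth occurs in the localized control of extended systems \cite{grigoriev}.

Much less is known for nonlinear equations. Edalatzadeh and Morris \cite{em1,em2} proved that an optimal input and actuator exist on a finite horizon and derived optimality conditions. In \cite{em2} they also considered the worst initial condition in a ball and applied their results to the Kuramoto--Sivashinsky (KS) equation. Their global estimate for that equation assumes $\lambda<4\pi^2$, in which case the origin is already stable. Newton and Morris \cite{newton} recently combined design, initial condition and input into one min-max-min problem, and gave existence results, optimality conditions and an algorithm on a finite horizon. These works do not say how well the best actuator performs, or whether the linearization predicts that performance.

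Actuator placement for the KS equation has been studied numerically in \cite{lou,gomes}. Semiglobal stabilization is known when the number of actuators may grow with the instability and with the data \cite{rodrigues}. Agrachev and Sarychev \cite{as} showed that a quadratic term can compensate for missing actuators, and by their method two shapes give approximate controllability of the Burgers equation \cite{shirikyan}. For the Navier--Stokes equations, Huang et al.\ \cite{huang} showed that local and semiglobal stabilization need the same number of actuators, provided that this number is at least two. These results concern what is feasible rather than the optimal cost.

This paper determines the optimal cost for the clamped KS equation with one actuator in an asymptotic regime. The anti-diffusion $\lambda\ge2$ is arbitrary, so there may be of order $\sqrt\lambda$ unstable modes. Let $\J_\rho$ be the infinite-horizon min-max-min value, where the input has weight $\rho$ and the initial condition ranges over the $L^2$ ball of radius $R$. Its limit $\J_0$ as $\rho\downarrow0$ is the cheap-control value, a standard measure of the best attainable performance \cite{ks,seron}. The main result (Theorem~\ref{thm-upper} and Corollary~\ref{cor-exact}) is
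\[
\J_0\le \frac{R}{\sqrt3}\quad\text{for all }\lambda\ge2,\ R>0,
\qquad
\frac{\J_0}{R}\to\frac1{\sqrt3}\quad\text{as }\frac R\lambda\to\infty .
\]
Thus the degree of instability drops out. The limit covers the natural amplitude $R\sim\lambda^{3/2}$, $\lambda\to\infty$, at which the three spatial terms of the equation balance. For balls of $H^1_0$, the space used in \cite{em2}, the constant is $1/(6\sqrt5)$. For $m$ actuators, the asymptotic value on the $L^2$ ball is found within a factor smaller than two.

The second result (Theorem~\ref{thm-poly}) charges the input at full weight and gives $\J_1\le CR+\lambda^K$ with absolute constants. In contrast, for $\lambda\ge900$ the value of the linearized problem is at least $10^{-3}\lambda^{-2}\ee^{\sqrt\lambda/3}R^2$ for every $\rho$ (Proposition~\ref{prop-linear}). It is infinite at a sequence of resonant $\lambda$. On a ball of fixed radius, linearization therefore overestimates the optimal cost exponentially. The actuators constructed here depend on $\lambda$, oscillate rapidly and extend over the interval. The inputs are open-loop.

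The mechanism is as follows. A rapid oscillation $y$ acts on the rest of the state through the pressure $\sigma\approx y^2$, and it adds $\iint\sigma$ to the cost. This is the Reynolds-stress effect, familiar from \cite{as} and from convex integration \cite{dls}. It is shown that one actuator can carry any fixed number of independently driven oscillations with polynomially bounded input. Minimizing the total pressure is then a problem of one-sided approximation, and its dual gives a matching lower bound for all designs. The polynomial bound also uses a background function of the type introduced in \cite{nst}. That function serves as the large trajectory in Coron's return method \cite{coron}; see \cite{nersesyan} for that method with finitely many inputs.

Section II states the problem. Section III shows how an actuator realizes a pressure. Sections IV and V prove the upper and lower bounds on the cheap-control value. Section VI contains the polynomial bounds, and Section VII treats the linearized equation.

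\section{Notation and Definitions}

Let $\X=L^2(0,1)$, with norm $\|\cdot\|$, and let $\V=H^1_0(0,1)$, with norm $\|f\|_\V=\|f'\|$. Write $\|f\|_\Lip=\|f\|_\infty+\|f'\|_\infty$ and $c^\pm=\max(\pm c,0)$. Throughout, $\lambda\ge2$. The letter $C$ denotes constants that are absolute unless a dependence is indicated. For $e\in H^2_0(0,1)$,
\begin{equation}\label{poincare}
\|e\|_\infty\le\|e'\|\le\|e'\|_\infty\le\|e''\|,\qquad \|e'\|^2\le\|e\|\,\|e''\|.
\end{equation}
Oscillating functions will be measured by $\|f\|_*=\max_\xi|\int_0^\xi f|$. Integration by parts gives
\begin{equation}\label{weak}
|\inn{f}{\zeta}|\le\|f\|_*\|\zeta'\|_{L^1}\quad(\zeta\in\V),\qquad
\|F\cos N\xi\|_*\le C\|F\|_\Lip/N .
\end{equation}

The operator $\A w=-w''''-\lambda w''$ with $D(\A)=H^4\cap H^2_0$ is self-adjoint and has compact resolvent. By \eqref{poincare}, its form satisfies, for every $\theta>0$,
\begin{equation}\label{form}
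\inn{\A e}{e}=\lambda\|e'\|^2-\|e''\|^2\le-(1-\theta)\|e''\|^2+\frac{\lambda^2}{4\theta}\|e\|^2 .
\end{equation}
The KS equation with $m$ actuators is
\begin{equation}\label{KS}
w_t=\A w-ww_\xi+\sum_{j=1}^m b_j(\xi)u_j(t),\qquad
w=w_\xi=0\ \text{ at }\xi=0,1,\qquad w(0)=w_0 .
\end{equation}
For $w_0,b_j\in\X$ and $u\in L^2_{\rm loc}$, it has a global weak solution in $C([0,T];\X)\cap L^2(0,T;H_0^2)\cap H^1(0,T;H^{-2})$ for all $T$. This follows from the Galerkin method, \eqref{form} and $\inn{ww_\xi}{w}=0$. If $e$ is the difference between $w$ and another solution, and $f$ is the difference of their forces, then
\[
\tfrac12\tfrac{d}{dt}\|e\|^2\le(\lambda^2+\tfrac12\|w_{\xi\xi}\|)\|e\|^2+\|f\|\,\|e\| .
\]
Hence the solution is unique and depends continuously on the data in $C([0,T];\X)$.

\begin{definition}
Let $K_{ad}=\{(b_1,\dots,b_m):\|b_j\|_\Lip\le1\}$. For $\rho>0$ and $\Y\in\{\X,\V\}$, the cost and the worst-case design value are
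\begin{gather}
J_\rho(w_0,u,b)=\int_0^\infty\|w(t)\|^2+\rho|u(t)|^2\,dt,\notag\\
\J^\Y_\rho(\lambda,R,m)=\inf_{b\in K_{ad}}\ \sup_{\|w_0\|_\Y\le R}\ \inf_{u\in L^2(0,\infty;\R^m)}J_\rho(w_0,u,b).\tag{P}\label{P}
\end{gather}
The cheap-control value is the monotone limit $\J_0^\Y=\lim_{\rho\downarrow0}\J_\rho^\Y$.
\end{definition}

For $m=1$, the set $K_{ad}$ is the uniform closure of the $C^1$ unit ball, which is the set of shapes used for the diffusion example in \cite{em2}. The integral of $\|w\|^2$ will be called the state cost.

\section{Relaxed Trajectories}

\emph{Design data} $(\beta,S,M)$ consist of functions $\beta_1,\dots,\beta_m\in C_c^\infty(0,1)$, nonnegative Lipschitz functions $S_1,\dots,S_q$ on $[0,1]$, called profiles, and a number
\[
M\ge\max\{4,\ \lambda,\ \|\beta_j\|_{C^4},\ \|S_k\|_\Lip\}.
\]

\begin{definition}
A \emph{relaxed trajectory} on $[0,T]$, $T\le1$, consists of $z\in C^1([0,T];D(\A))$, Lipschitz functions $v_1,\dots,v_m$ of time, nonnegative Lipschitz functions $c_1,\dots,c_q$ of time, and a continuous function $\kappa$ such that
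\begin{equation}\label{kappa}
\lambda^2\|e\|^2-\frac12\int_0^1z_\xi e^2\,d\xi\le\frac14\|e''\|^2+\kappa(t)\|e\|^2\quad(e\in H_0^2),
\qquad\int_0^T\kappa^+dt\le1 .
\end{equation}
Its \emph{pressure} and \emph{defect} are
\[
\sigma=\sum_{k=1}^qc_k(t)S_k(\xi),\qquad
g=z_t-\A z+\tfrac12(z^2+\sigma)_\xi-\sum_{j=1}^m\beta_jv_j .
\]
Its \emph{size} is the largest of $1/T$, $\sup|z_\xi|$, $\|v_j\|_\Lip$ and $\|c_k\|_\Lip$.
\end{definition}

The next lemma superposes $q$ oscillations on one actuator. Their space and time frequencies are interlaced, so that each is driven by its own band of the input.

\begin{lemma}\label{lem-carrier}
There is a number $K$, depending only on $q$, with the following property. Given design data, there is $\hat b\in C_c^\infty(0,1)$ with $\|\hat b\|_\Lip\le M^K$ such that every relaxed trajectory of size at most $M$ admits an input $\hat u$ with $|\hat u|\le M^K$ and a function $y$ satisfying
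\begin{gather}
\|y(0)\|+\|y(T)\|+\sup_t\|y(t)\|_*\le M^{-2},\label{y1}\\
\int_0^T\|y^2-\sigma\|_*^2\,dt\le M^{-2},\label{y2}\\
\|y_t-\A y-\hat b\hat u+\beta_1v_1\|_*\le M^{-1}\quad\text{for a.e. }t.\label{y3}
\end{gather}
The function $y$ is Lipschitz in time, with values in a finite-dimensional subspace of $C_c^\infty(0,1)$. For fixed $T$, the input $\hat u$ depends continuously on $(v,c)$ in the uniform norm.
\end{lemma}

\begin{proof}
In this proof $C$ may depend on $q$. Let $\eta\le M^{-6}$ be the reciprocal of an integer, to be fixed at the end. Define integers by
\[
N_0=\omega_0=1,\qquad \omega_k=\eta^{-q-2}N_{k-1}^8,\qquad N_k=\eta^{-3}\omega_k\qquad(1\le k\le q).
\]

\emph{The actuator.} Let $a_k\in C_c^\infty(0,1)$ be the mollification of $\sqrt{S_k}\,1_{[2\eta,1-2\eta]}$ at radius $\eta$. Then $\|a_k\|_{C^i}\le C\sqrt M\eta^{-i}$ for $i\le8$. Also $|a_k^2-S_k|\le M\eta$ on $[3\eta,1-3\eta]$, so $\|a_k^2-S_k\|_{L^1}\le CM\eta$. Put
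\[
\psi_k=\sqrt2\,a_k\cos N_k\xi,\qquad f_0=\beta_1,\qquad f_k=-\A\psi_k,\qquad \hat b=\sum_{j=0}^q\eta^jf_j .
\]
For $j,k\ge1$, all nonzero sums and differences $N_j\pm N_k$ have modulus at least $\eta^{-2}$. Therefore \eqref{weak} gives
\begin{equation}\label{psi}
\|\psi_k\|_*\le\frac{C\sqrt M}{\eta N_k},\qquad
\|\psi_j\psi_k-\delta_{jk}S_k\|_*\le CM\eta .
\end{equation}
Since $\lambda\le M$, direct differentiation gives
\begin{equation}\label{fj}
\|f_j\|_\Lip+\|\A f_j\|_\infty\le CM^3N_j^8\qquad(0\le j\le q).
\end{equation}

\emph{The input.} Let $s(t)=\max\{-1,\min\{1,\eta^{-1}\sin2\pi t\}\}$. This function is $1$-periodic with mean zero and vanishes at the integers. It satisfies $s^2=1$ outside a set of measure at most $C\eta$ in each period. Put
\[
p_0=v_1,\qquad p_k(t)=\sqrt{c_k(t)+\eta^2}\;s(\omega_kt/T),\qquad P_k(t)=\int_0^tp_k,\qquad
\hat u=\sum_{k=0}^q\eta^{-k}p_k .
\]
The asserted continuity is clear from this formula. The square root is bounded by $2\sqrt M$ and has Lipschitz constant at most $M/\eta$. Differentiation and integration by parts then yield
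\begin{equation}\label{pk}
|\dot p_k|\le\frac{CM^2\omega_k}{\eta}\quad(k\ge0),\qquad
|P_k|\le\frac{CM}{\eta\omega_k}\quad(k\ge1).
\end{equation}

\emph{The response.} With indices in $\{0,\dots,q\}$, define
\[
y=\sum_{j\ge1,\ k\le j}\eta^{j-k}\psi_jp_k+\sum_{j<k}\eta^{j-k}f_jP_k .
\]
Since $\hat b\hat u-\beta_1v_1$ is the sum of $\eta^{j-k}f_jp_k$ over $(j,k)\ne(0,0)$,
\[
y_t-\A y-\hat b\hat u+\beta_1v_1=\sum_{j\ge1,\ k\le j}\eta^{j-k}\psi_j\dot p_k-\sum_{j<k}\eta^{j-k}(\A f_j)P_k .
\]
In the first sum, $\|\psi_j\|_*|\dot p_k|\le CM^3\omega_j/(\eta^2N_j)=CM^3\eta$. For $j<k$, \eqref{fj} and \eqref{pk} give
\[
\eta^{j-k}(\|f_j\|_\infty+\|\A f_j\|_\infty)|P_k|\le\frac{CM^4N_{k-1}^8}{\eta^{q+1}\omega_k}=CM^4\eta .
\]
Thus the left side of \eqref{y3} is at most $CM^4\eta$.

Let $y_0=\sum_{k\ge1}\psi_kp_k$. The last estimate, and the factor $\eta$ in the terms with $k<j$, show that $|y-y_0|\le CM^4\eta$. Moreover $|y_0|\le CM$, $\|y_0\|_*\le CM\eta$ and $y_0(0)=y_0(T)=0$. So the left side of \eqref{y1} is at most $CM^4\eta$, and by \eqref{psi},
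\[
\Big\|y^2-\sum_{k\ge1}p_k^2S_k\Big\|_*\le CM^5\eta .
\]
The difference $p_k^2-c_k$ is bounded by $CM$, and it equals $\eta^2$ outside a set of times of measure at most $C\eta$. Hence the left side of \eqref{y2} is at most $C(M^{10}\eta^2+M^4\eta)$.

Take $1/\eta=\lceil C'M^6\rceil$ with $C'=C'(q)$ large. Then \eqref{y1}--\eqref{y3} hold. Each $N_k$ is a power of $1/\eta$ with exponent depending only on $k$ and $q$, and this gives the bounds on $\hat b$ and $\hat u$.
\end{proof}

\begin{proposition}\label{prop-realize}
There are an absolute constant $C_0$ and numbers $K_q$ with the following property. All design data determine a design $b\in K_{ad}$ with components in $C_c^\infty(0,1)$. Every relaxed trajectory of size at most $M$ then admits an input $u$ on $[0,T]$ with $|u_j|\le M^{K_q}$ such that, for every $w_0\in\X$, the solution of \eqref{KS} satisfies
\begin{align}
\|w(T)-z(T)\|&\le\exp\Big(\int_0^T\kappa\Big)\|w_0-z(0)\|+C_0\Delta,\label{end}\\
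\|w\|_{L^2(0,T;\X)}&\le\Big(\int_0^T\!\!\int_0^1\sigma+\frac1M\Big)^{1/2}
+\sqrt T\Big(\max_t\|z\|+3\|w_0-z(0)\|+C_0\Delta\Big),\label{cost}
\end{align}
where $\Delta=M^{-1}+\|g\|_{L^2(0,T;\X)}$. For fixed $T$, the input depends continuously on $(v,c)$.
\end{proposition}

\begin{proof}
Take $(b_1,u_1)=(\hat b,\hat u)$ and $(b_j,u_j)=(\beta_j,v_j)$ for $j\ge2$. Dividing the shapes by a power of $M$ and multiplying the inputs by the same power puts $b$ in $K_{ad}$ without changing the force.

Let $e=w-z-y$, and let $g_1$ be the function inside the norm in \eqref{y3}. Then
\[
e_t=\A e-\tfrac12\big(e^2+2(z+y)e+2zy+y^2-\sigma\big)_\xi-g-g_1 ,
\]
and consequently
\[
\tfrac12\tfrac d{dt}\|e\|^2=\inn{\A e}{e}-\tfrac12\inn{z_\xi}{e^2}+\inn{y}{ee_\xi}+\inn{y}{ze_\xi}
+\tfrac12\inn{y^2-\sigma}{e_\xi}-\inn{g+g_1}{e}.
\]
By \eqref{form} with $\theta=1/4$ and by \eqref{kappa}, the first two terms add up to at most $-\frac12\|e_{\xi\xi}\|^2+\kappa\|e\|^2$. By \eqref{poincare}, \eqref{weak} and \eqref{y1},
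\[
|\inn{y}{ee_\xi}|\le2M^{-2}\|e_{\xi\xi}\|^2\le\tfrac18\|e_{\xi\xi}\|^2,\qquad
|\inn{y}{ze_\xi}|\le2M^{-1}\|e_{\xi\xi}\| .
\]
The last two terms are at most $(\frac12\|y^2-\sigma\|_*+\|g\|+M^{-1})\|e_{\xi\xi}\|$. Young's inequality now gives
\[
\tfrac d{dt}\|e\|^2\le2\kappa\|e\|^2+C\big(M^{-2}+\|y^2-\sigma\|_*^2+\|g\|^2\big).
\]
Apply Gronwall's lemma, using $\int\kappa^+\le1$, \eqref{y1} and \eqref{y2}, to obtain
\[
\|e(t)\|\le\exp\Big(\int_0^t\kappa\Big)\|w_0-z(0)\|+C\Delta .
\]
At $t=T$, this and \eqref{y1} give \eqref{end}. Finally, \eqref{y2} implies $\iint y^2\le\iint\sigma+M^{-1}$, so \eqref{cost} follows from $w=y+(z+e)$.
\end{proof}

Because the origin may be unstable, arriving near it does not make the cost finite. The next lemma selects an input that lands exactly on a decaying trajectory. It uses no controllability of the linearization.

On the span of the eigenfunctions of $\A$ with eigenvalues at least $-4\lambda^2$, \eqref{form} with $\theta=1/2$ gives
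\begin{equation}\label{bern}
\|p'\|_\infty\le\|p''\|\le3\lambda\|p\| .
\end{equation}
If this span has dimension $n\ge1$, it contains some $p\ne0$ orthogonal to $\sin k\pi\xi$ for all $k<n$. Then $\pi^2n^2\le3\lambda$, so $n+1\le2\lambda$. Hence $[-4\lambda^2,0]$ contains an interval $(-\alpha-\lambda,-\alpha+\lambda)$ free of eigenvalues, where $\alpha\ge\lambda$. Let $E$ be the span of the eigenfunctions with eigenvalues above $-\alpha$. Let $P$ be the orthogonal projection onto $E$, and put $E_r=\{p\in E:\|p\|\le r\}$.

\begin{lemma}\label{lem-land}
Let $0<r\le1/10$, and let $W:E_r\to\X$ be continuous with $\|W(p)-p\|\le r/3$. Then for some $p\in E_r$, the uncontrolled solution starting from $W(p)$ satisfies $\|w(t)\|\le r\ee^{-\lambda t}$ for all $t\ge0$.
\end{lemma}

\begin{proof}
The proof follows the retraction principle of Wa\.zewski \cite{wazewski}. Put $a=\|Pw\|^2$, $d=\|w-Pw\|^2$ and $N=\frac12\inn{w^2}{(Pw)_\xi}$. Since $\inn{ww_\xi}{w}=0$,
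\[
\tfrac12\dot a\ge(\lambda-\alpha)a+N,\qquad\tfrac12\dot d\le-(\lambda+\alpha)d-N .
\]
While $\|w\|\le1/6$, \eqref{bern} gives $|N|\le\frac\lambda4(a+d)$. In that case
\begin{equation}\label{cone}
\tfrac d{dt}\big[\ee^{2\alpha t}(a-d)\big]\ge\lambda\ee^{2\alpha t}(a+d),
\qquad\text{and}\qquad \dot d\le-2\lambda d\ \text{ whenever }a\le d .
\end{equation}
Initially $\|w\|\le4r/3<1/6$ and $d\le r^2/9$. By continuation, $\|w(t)\|^2\le\frac29r^2\ee^{-2\lambda t}$ provided $a\le d$ on $[0,t]$. It therefore suffices to find $p$ for which $a\le d$ at all times. If $E=\{0\}$, there is nothing more to prove.

Suppose that every $p$ leads to $a>d$ at some time. Let $\tau(p)$ be the first time at which $a\ge d$. Then $\|w(\tau(p))\|<1/6$. Also $w(\tau(p))\ne0$, since otherwise $a>d$ would never occur. In particular $F(p):=Pw(\tau(p))\ne0$.

One has $a<d$ before $\tau(p)$ and, by \eqref{cone}, $a>d$ immediately after it. Continuous dependence on the initial state thus shows that $\tau$ and $F$ are continuous. If $\|p\|=r$, then $\tau(p)=0$ and $\inn{F(p)}{p}\ge2r^2/3>0$. By Brouwer's theorem $F$ has a zero in $E_r$, which is a contradiction.
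\end{proof}

\section{Optimal Actuator Design}

Existence is obtained by the direct method, as in \cite{em2,newton}. On an infinite horizon the substantive point is that the value is finite, and this is part of Theorem~\ref{thm-upper}.

\begin{proposition}
Let $\rho>0$. In \eqref{P}, the infimum over $b$ is attained, and the infimum over $u$ is attained whenever it is finite.
\end{proposition}

\begin{proof}
Suppose $b^n\to b$ uniformly and $u^n\rightharpoonup u$ in $L^2$. The energy estimate, the Aubin--Lions lemma and uniqueness show that the states converge in $L^2(0,T;\X)$ for every $T$. Hence $J_\rho(w_0,u,b)\le\liminf J_\rho(w_0,u^n,b^n)$. Since $J_\rho$ is coercive in $u$, the infimum over $u$ is attained when finite and is lower semicontinuous in $b$. Its supremum over $w_0$ is then lower semicontinuous on the compact set $K_{ad}$.
\end{proof}

For given $\beta_1,\dots,\beta_m$, the least total pressure needed to remove a state $f\in\X$ is
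\[
\Gamma(f)=\inf\Big\{2\int_0^1h:\ h\in H^1(0,1),\ h\ge0,\ f-h'\in\operatorname{span}(\beta_1,\dots,\beta_m)\Big\}.
\]
For $s\in[0,1]$, define the sawtooth $\chi_s(\xi)=1_{\{\xi>s\}}-\xi$. If $H'=f$, then
\begin{equation}\label{saw}
\int_0^1H-H(s)=\inn{f}{\chi_s},\qquad\|\chi_s\|^2=\frac{s^3+(1-s)^3}{3}\le\frac13 .
\end{equation}
The choice $h=H-\min H$ gives $\Gamma(f)\le2\max_s\inn{f}{\chi_s}\le2\|f\|$. Since $\Gamma$ is subadditive, it is $2$-Lipschitz on $\X$.

Let $B_2(x)=x^2-x+\frac16$, and let $\{\cdot\}$ denote the fractional part. Then
\begin{equation}\label{bernoulli}
\chi_s(\xi)=\big(\tfrac12-s\big)-\tfrac12\tfrac{d}{d\xi}B_2(\{\xi-s\}),\qquad
\int_0^1B_2=0,\qquad\int_0^1B_2^2=\tfrac1{180}.
\end{equation}

\begin{lemma}\label{lem-gamma}
Let $\varepsilon>0$.
\begin{enumerate}
\item[a.] There are $\beta_1,\dots,\beta_m\in C_c^\infty(0,1)$ for which $\Gamma(f)\le\big(\frac{2}{\sqrt3(m+1)}+\varepsilon\big)\|f\|$ on $\X$.
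\item[b.] For $m=1$, there is $\beta_1\in C_c^\infty(0,1)$ for which $\Gamma(f)\le\big(\frac1{6\sqrt5}+\varepsilon\big)\|f\|_\V$ on $\V$.
\end{enumerate}
\end{lemma}

\begin{proof}
a) Put $\xi_j=j/(m+1)$ and $I_j=[\xi_j,\xi_{j+1}]$. Let $\beta_j\ge0$ have integral one and support within a small distance $\delta$ of $\xi_j$. With $H'=f$, define
\[
\nu_j=\min_{I_j}H,\qquad G(\xi)=\nu_0+\sum_{j=1}^m(\nu_j-\nu_{j-1})\int_0^\xi\beta_j .
\]
Within $\delta$ of an interior node $\xi_j$, the function $G$ lies between $\nu_{j-1}$ and $\nu_j$, so $G\le H(\xi_j)\le H+\sqrt\delta\|f\|$. Elsewhere on $I_j$, $G=\nu_j\le H$. Thus $h=H-G+\sqrt\delta\|f\|$ is admissible. Rescaling \eqref{saw} to each $I_j$ gives
\[
\int_0^1h\le\sum_{j=0}^m\frac{\|f\|_{L^2(I_j)}}{\sqrt3(m+1)^{3/2}}+C_m\sqrt\delta\|f\|
\le\Big(\frac1{\sqrt3(m+1)}+C_m\sqrt\delta\Big)\|f\| .
\]

b) Take $\|\beta_1-1\|\le\varepsilon/2$, and let $\bar f$ be the mean of $f$. Then
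\[
\Gamma(f)=\Gamma(f-\bar f\beta_1)\le2\max_s\inn{f-\bar f}{\chi_s}+\varepsilon\|f\| .
\]
By \eqref{bernoulli}, $2\inn{f-\bar f}{\chi_s}=\inn{f'}{B_2(\{\cdot-s\})}\le\|f'\|/\sqrt{180}$.
\end{proof}

\begin{proposition}\label{prop-kick}
Let $\beta_j\in C_c^\infty(0,1)$, let $\mathcal K\subset\X$ be compact, and let $\varepsilon>0$. There are $b\in K_{ad}$ and $U<\infty$ such that every $w_0\in\mathcal K$ admits an input with
\[
\|u\|_{L^2(0,\infty)}\le U,\qquad\int_0^\infty\|w\|^2dt\le\max_{\mathcal K}\Gamma+\varepsilon .
\]
\end{proposition}

\begin{proof}
Let $0<r\le1/10$. Cover $\mathcal K$ by finitely many balls of radius $r/10$ that meet $\mathcal K$ and have centres $f_i\in C_c^\infty(0,1)$. Choose $h_i\ge0$ and numbers $\nu_{ij}$ with
\[
f_i=h_i'+\sum_j\nu_{ij}\beta_j,\qquad 2\int_0^1h_i\le\Gamma(f_i)+r\le\max_{\mathcal K}\Gamma+2r .
\]
The functions $h_i$ are smooth. Let $\varphi_1,\dots,\varphi_n$ be an orthonormal basis of $E$ and put $\Phi_k=\int_0^\xi\varphi_k$, so that $|\Phi_k|\le1$. Use the functions $h_i$ and $1\pm\Phi_k$ as profiles.

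Given $w_0\in\mathcal K$, fix $i$ with $\|w_0-f_i\|\le r/10$. For $p=\sum p_k\varphi_k\in E_r$, put
\[
z=\Big(1-\frac tT\Big)f_i+\frac tTp,\qquad v_j=-\frac{\nu_{ij}}T,\qquad
\sigma=\frac2T\Big(h_i+\sum_k\big[p_k^+(1-\Phi_k)+p_k^-(1+\Phi_k)\big]\Big).
\]
Then $z_t+\frac12\sigma_\xi=\sum\beta_jv_j$, so the defect is $g=-\A z+zz_\xi$. Take $\kappa=\lambda^2+\frac12\sup|z_\xi|$. The quantities $\|z\|$, $\|g\|$ and $\kappa$ are bounded independently of $T$, $i$ and $p$. Also
\[
\iint\sigma\le\max_{\mathcal K}\Gamma+(2+4\sqrt n)r .
\]

Choose $T$ small and then $M$ large, and apply Proposition~\ref{prop-realize}. By \eqref{end},
\[
\|w(T)-p\|\le\ee r/10+C_0\Delta\le r/3 .
\]
By \eqref{cost}, the state cost on $[0,T]$ is at most $\iint\sigma+r$. The map $p\mapsto w(T)$ is continuous. Lemma~\ref{lem-land} therefore provides a $p$ for which the state cost after time $T$, with zero input, is at most $r^2$. Since $n$ does not depend on $r$, a sufficiently small $r$ proves the claim, with $U=\sqrt m\,M^{K_q}$.
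\end{proof}

\begin{theorem}\label{thm-upper}
For all $\lambda\ge2$, $R>0$ and $m\ge1$, the values $\J_\rho^\Y(\lambda,R,m)$ are finite, and
\[
\J_0^\X(\lambda,R,m)\le\frac{2R}{\sqrt3(m+1)},\qquad\J_0^\V(\lambda,R,1)\le\frac{R}{6\sqrt5}.
\]
\end{theorem}

\begin{proof}
A closed ball of $\V$ is compact in $\X$. Proposition~\ref{prop-kick} gives $\J^\V_\rho\le\max\Gamma+\varepsilon+\rho U^2$, with the maximum taken over that ball. For $m=1$, use Lemma~\ref{lem-gamma}b, let $\rho\downarrow0$, and then let $\varepsilon\downarrow0$.

If $\|w_0\|\le R$, begin with zero input. By \eqref{form} with $\theta=1/2$,
\[
\|w(t)\|^2+\int_0^t\|w_{\xi\xi}\|^2\le\ee^{\lambda^2t}R^2 .
\]
Fix $t_0>0$ and put $R_1=\ee^{\lambda^2t_0/2}R$. By time $t_0$, at a cost of at most $t_0R_1^2$, the state visits the compact set
\[
\mathcal K=\{f\in H_0^2:\ \|f\|\le R_1,\ \|f''\|^2\le R_1^2/t_0\}.
\]
Apply Proposition~\ref{prop-kick} from that moment, with the functions $\beta_j$ of Lemma~\ref{lem-gamma}a. Let $\rho\downarrow0$, and then let $\varepsilon$ and $t_0$ tend to zero.
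\end{proof}

\section{Worst Initial Condition}

A moment of the state that the actuators do not affect directly can be reduced only through the linear term or the flux $w^2/2$. For large states the flux dominates, and it is charged in the cost.

\begin{lemma}\label{lem-moment}
Let $\zeta\in C_c^\infty(0,1)$ satisfy $\zeta'\ge-1$ and $\inn{\zeta}{b_j}=0$ for all $j$. Let $\Lambda\ge2\|\zeta\|\,\|\A\zeta\|$, and suppose $\ell_0=\inn{w_0}{\zeta}>0$. Then for every input,
\[
\int_0^\infty\|w\|^2dt\ge\Psi(\ell_0),\qquad\text{where }\Psi(\ell)=2\ell-2\Lambda\log(1+\ell/\Lambda).
\]
\end{lemma}

\begin{proof}
Put $\ell(t)=\inn{w(t)}{\zeta}$. While $\ell>0$, the inequality $\ell\le\|w\|\,\|\zeta\|$ gives
\[
\dot\ell=\inn{w}{\A\zeta}+\tfrac12\inn{w^2}{\zeta'}\ge-\tfrac12\|w\|^2(1+\Lambda/\ell).
\]
This says that $\frac d{dt}\Psi(\ell)\ge-\|w\|^2$. If the state cost is finite, then $\ell\in L^2(0,\infty)$, so $\ell$ reaches every level in $(0,\ell_0)$. Integrate up to the first time at such a level, and let the level tend to zero.
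\end{proof}

\begin{theorem}\label{thm-lower}
For every $m\ge1$ and $\varepsilon>0$ there is $L$ such that, whenever $\lambda\ge2$, $R\ge L\lambda$ and $\rho\ge0$,
\[
\J_\rho^\X(\lambda,R,m)\ge\Big(\frac1{\sqrt3\,m}-\varepsilon\Big)R,\qquad
\J_\rho^\V(\lambda,R,1)\ge\Big(\frac1{6\sqrt5}-\varepsilon\Big)R .
\]
\end{theorem}

\begin{proof}
The convex hull $\mathcal C$ of $\{\chi_s:0\le s\le1\}$ is relatively compact in $\X$. Extend its elements by zero to $\R$. Their distributional derivatives are at least $-1$, because $\chi_s'$ is the unit mass at $s$ minus $1_{(0,1)}$.

For small $\delta>0$, let $T_\delta\chi$ be the mollification at radius $\delta$ of the function
\[
\xi\mapsto(1-4\delta)\,\chi\Big(\frac{\xi-2\delta}{1-4\delta}\Big).
\]
The operators $T_\delta$ are linear contractions on $\X$ and converge strongly to the identity. Fix $\delta$ so that $\|T_\delta\chi-\chi\|\le\varepsilon/4$ on $\mathcal C$. For $\chi\in\mathcal C$, the function $\zeta=T_\delta\chi$ belongs to $C_c^\infty(0,1)$ and satisfies
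\[
\zeta'\ge-1,\qquad\|\zeta\|\le1,\qquad 2\|\A\zeta\|\le\Lambda:=C_\delta\lambda .
\]

Let $b$ be any design. Since $\int_0^1\chi_s\,ds=0$, the origin lies in the convex hull of the continuous curve $s\mapsto(\inn{T_\delta\chi_s}{b_j})_{j=1}^m$. The Fenchel--Bunt theorem \cite{eggleston} states that a point in the convex hull of a compact connected subset of $\R^m$ is a convex combination of at most $m$ points of that subset. Thus there is a convex combination $\chi=\sum_{i=1}^m\theta_i\chi_{s_i}$, with $s_1\le\dots\le s_m$, such that $\zeta=T_\delta\chi$ is orthogonal to every $b_j$.

The function $\chi(\xi)+\xi$ takes its values in the set $D=\{0,\theta_1,\theta_1+\theta_2,\dots,1\}$. Hence
\[
\|\chi\|^2\ge\int_0^1\operatorname{dist}(\xi,D)^2d\xi=\frac1{12}\sum_i\theta_i^3\ge\frac1{12m^2}.
\]
When $m=1$, one has $\chi=\chi_s$. Its norm in $\V^*$ is the $\X$ norm of its primitive with mean zero. With $d=\frac12-s$, \eqref{bernoulli} shows that this primitive is $d(\xi-\frac12)-\frac12B_2(\{\xi-s\})$. Integration by parts gives $\int_0^1(\xi-\frac12)B_2(\{\xi-s\})\,d\xi=\frac13d(d^2-\frac14)$. Since $|d|\le\frac12$,
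\[
\|\chi_s\|_{\V^*}^2=\frac1{720}+\frac{d^2}6-\frac{d^4}3\ge\frac1{720}.
\]

Choose $w_0$ with $\|w_0\|_\Y=R$ and $\inn{w_0}{\zeta}=R\|\zeta\|_{\Y^*}$. Both dual norms are bounded by $\|\cdot\|$. Lemma~\ref{lem-moment} therefore gives, for every input,
\[
\frac1R\int_0^\infty\|w\|^2dt\ge2\|\chi\|_{\Y^*}-\frac\varepsilon2-\frac{2\Lambda}R\log\Big(1+\frac R\Lambda\Big).
\]
The last term has modulus at most $\varepsilon/2$ once $R/\lambda$ is large, independently of $b$.
\end{proof}

For $m=1$ and $\Y=\X$, the initial condition found in this proof is a smoothed sawtooth. The position of its jump is chosen to make it orthogonal to the actuator. Theorems~\ref{thm-upper} and \ref{thm-lower} together give the exact asymptotic value.

\begin{corollary}\label{cor-exact}
As $R/\lambda\to\infty$, uniformly in $\lambda\ge2$,
\[
\frac{\J_0^\X(\lambda,R,1)}{R}\to\frac1{\sqrt3},\qquad\frac{\J_0^\V(\lambda,R,1)}{R}\to\frac1{6\sqrt5}.
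\]
\end{corollary}

\section{Designs of Polynomial Cost}

The number of profiles in Proposition~\ref{prop-kick} grows with $\lambda$, so that construction gives no polynomial bound on the input. In this section eight profiles are shown to suffice. They generate a strong expanding flow that sweeps the initial state out of the interval, while a narrow source near $\xi=0$ writes a prescribed state into the flow.

\begin{lemma}\label{lem-back}
There are absolute constants $c_0,C_1>0$ with the following properties.
\begin{enumerate}
\item[a.] For $\mu\ge4\lambda^2$ and $\delta=c_0\mu^{-1/3}$, there is $\phi\in C_c^\infty(0,1)$ with $\phi=\mu\xi$ on $[\delta,1-\delta]$, with $|\phi^{(i)}|\le C\mu\delta^{-i}$ for $i\le4$, and with
\begin{equation}\label{back}
-\frac12\int_0^1\phi'e^2\le\frac14\|e''\|^2-\frac\mu2\|e\|^2\qquad(e\in H_0^2).
\end{equation}
\item[b.] Every uncontrolled solution reaches the ball $\|w\|\le16C_1\lambda^2$ in finite time, at a state cost of at most $C\|w_0\|$.
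\end{enumerate}
\end{lemma}

\begin{proof}
a) Multiply $\mu\xi$ by a cutoff at scale $\delta$. Let $B=(0,\delta)\cup(1-\delta,1)$. Since $|e(\xi)|\le\min(\xi,1-\xi)^{3/2}\|e''\|$,
\[
\int_Be^2\le\delta^4\|e''\|^2,\qquad\int_B|e|\le\delta^{5/2}\|e''\| .
\]
As $\phi'\ge\mu-C\mu\delta^{-1}1_B$, the left side of \eqref{back} is at most $-\frac\mu2\|e\|^2+Cc_0^3\|e''\|^2$. Take $c_0$ small.

b) Put $e=w-\phi$. One has $\|\phi''\|+\lambda\|\phi\|\le C\mu^{3/2}$. Also $|\phi\phi'|\le\mu^2+C\mu^2\delta^{-1}1_B$. Hence
\[
|\inn{\A\phi-\phi\phi'}{e}|\le C\mu^{3/2}\|e_{\xi\xi}\|+\mu^2\|e\| .
\]
Combining this with \eqref{form} for $\theta=1/4$ and with \eqref{back} yields
\[
\tfrac12\tfrac d{dt}\|e\|^2=\inn{\A e}{e}-\tfrac12\inn{\phi'}{e^2}+\inn{\A\phi-\phi\phi'}{e}\le-\tfrac\mu8\|e\|^2+C\mu^3 .
\]
So $\|w(t)\|\le\ee^{-\mu t/8}\|w_0\|+C_1\mu$ for every $\mu\ge4\lambda^2$.

If $\|w_0\|>16C_1\lambda^2$, take $\mu=\|w_0\|/(4C_1)$. The norm then stays below $2\|w_0\|$ and is halved within time $C/\|w_0\|$. This costs at most $C\|w_0\|$. Repeat the step and sum the geometric series.
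\end{proof}

\begin{proposition}\label{prop-sweep}
There is an absolute constant $K_*$ such that, for every $\lambda\ge2$, there are eight profiles of Lipschitz norm at most $\lambda^{K_*}$ with the following property. Let $b$ be the design of Proposition~\ref{prop-realize} for any data $(\beta,S,M)$ that include these profiles and have $M\ge\lambda^{K_*}$. Then every $w_0\in\X$ admits an input with $|u_j|\le M^{K_q}$, supported in an interval of length at most one, for which $w$ decays exponentially and
\[
\int_0^\infty\|w\|^2dt\le C\|w_0\|+\lambda^{K_*}.
\]
\end{proposition}

\begin{proof}
By Lemma~\ref{lem-back}b, it may be assumed that $\|w_0\|\le16C_1\lambda^2$. Put
\[
r=\tfrac1{10},\qquad l=\gamma_1\lambda^{-1},\qquad T=\gamma_2\lambda^{-44},\qquad\mu=T^{-2},\qquad\Sigma=\mu T/2 .
\]
The small absolute constants $\gamma_1$ and $\gamma_2$ will be chosen in that order. Let $\phi$ and $\delta$ be given by Lemma~\ref{lem-back}a. For $\gamma_2$ small, $\mu\ge4\lambda^2$, $\delta\le l/2$ and $l\ee^\Sigma\ge1$.

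\emph{Writing a state.} Fix a cutoff that is supported in $[l,1-l]$, equals one on $[2l,1-2l]$, and has derivative at most $C/l$ in modulus. For $p\in E_r$, let $\tilde p$ be the product of $p$ with this cutoff, extended by zero to $\R$. By \eqref{bern} and $p(0)=p(1)=0$,
\[
\|\tilde p\|_\Lip\le C\lambda,\qquad\|\tilde p-p\|_\infty\le C\lambda l .
\]
Let $\varrho$ be a smooth probability density supported in $[1-l,1]$ with $\|\varrho\|_{C^4}\le Cl^{-5}$. Define
\[
k(\xi)=\frac1l\varrho\Big(\frac\xi l\Big),\qquad
G(s)=l\ee^{\Sigma-s}\,\tilde p(l\ee^{\Sigma-s}),\qquad
Z(s,\xi)=\int_0^s\ee^{s'-s}k(\ee^{s'-s}\xi)G(s')\,ds' .
\]
Then $Z(0)=0$ and
\begin{equation}\label{transport}
Z_s+(\xi Z)_\xi=k(\xi)G(s).
\end{equation}
For $0\le s'\le s\le\Sigma$, the integrand vanishes unless $l(1-l)\le\xi\le l\ee^{s-s'}\le l\ee^{\Sigma-s'}\le1-l$. So $Z(s)$ is supported in $[l/2,1-l]$, where $\phi=\mu\xi$.

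For $0<\xi<1$, the substitutions $x=l\ee^{\Sigma-s'}$ and $\tau=\xi/x$ give
\[
Z(\Sigma,\xi)=\int_0^\infty\varrho(\xi/x)\,\tilde p(x)\frac{dx}x=\int_{1-l}^1\varrho(\tau)\,\tilde p(\xi/\tau)\frac{d\tau}\tau .
\]
Hence $\|Z(\Sigma)-p\|\le C\lambda l=C\gamma_1$. Fix $\gamma_1$ so that this is at most $r/6$. Now $|G|+|G'|\le C\lambda$ and $\|k\|_{C^4}\le C\lambda^{10}$. It follows that
\[
\|Z(s)\|_{C^4}\le C\lambda^{11},
\]
with a constant that does not depend on $\Sigma$.

\emph{The relaxed trajectory.} Put
\[
\theta(t)=\sin^2(\pi t/T),\qquad s(t)=\mu\int_0^t\theta,\qquad z=\theta\phi+Z(s(t)).
\]
Then $s(T)=\Sigma$, $z(0)=0$ and $z(T)=Z(\Sigma)$. By \eqref{transport},
\[
z_t-\A z+zz_\xi=\dot\theta\,\phi-\theta\,\A\phi+\theta^2\phi\phi'+\mu\theta G(s(t))\,k+(-\A Z+ZZ_\xi).
\]
Each of the first four terms has the form $c(t)F(\xi)$ with $F$ independent of $p$. With $\Phi=\int_0^\xi F$,
\[
cF=-\tfrac12\partial_\xi\big[2c^+(\|F\|_\infty-\Phi)+2c^-(\|F\|_\infty+\Phi)\big].
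\]
This defines eight nonnegative profiles, and a pressure whose coefficients depend continuously on $p$. Any other profiles are given zero coefficients. With $v=0$, the defect is $g=-\A Z+ZZ_\xi$, so $\|g\|\le C\lambda^{22}$.

By \eqref{back} and $0\le\theta\le1$, condition \eqref{kappa} holds with $\kappa=C\lambda^{11}-\mu\theta/2$ when $\gamma_2$ is small. Moreover $\int_0^T\kappa\le1-1/(4T)$. Fix $\gamma_2$ so small that, in addition,
\[
16C_1\lambda^2\ee^{1-1/(4T)}+C_0\|g\|_{L^2(0,T;\X)}\le r/12\qquad\text{for all }\lambda\ge2 .
\]
The size of the trajectory and the Lipschitz norms of the eight profiles are then bounded by an absolute power of $\lambda$.

\emph{Landing.} Take $K_*$ so large that $\lambda^{K_*}$ exceeds these bounds and $C_0\lambda^{-K_*}\le r/12$. By \eqref{end}, $\|w(T)-p\|\le r/3$ for all $p\in E_r$. Lemma~\ref{lem-land} selects a $p$ for which the subsequent uncontrolled solution decays exponentially, at cost at most $r^2$. By \eqref{cost}, the state cost on $[0,T]$ is at most an absolute power of $\lambda$, independently of $M$. Enlarging $K_*$ completes the proof.
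\end{proof}

\begin{theorem}\label{thm-poly}
There are absolute constants $C$ and $K$ with the following property. For every $\lambda\ge2$, there is a single actuator $b\in C_c^\infty(0,1)$ with $\|b\|_\Lip\le1$ such that every $w_0\in\X$ admits a bounded, compactly supported input for which the state decays exponentially and
\[
\int_0^\infty\|w(t)\|^2+u(t)^2\,dt\le C\|w_0\|+\lambda^K .
\]
In particular, $\J_1^\Y(\lambda,R,1)\le CR+\lambda^K$ for all $R>0$.
\end{theorem}

\begin{proof}
Apply Proposition~\ref{prop-sweep} with $m=1$, $\beta_1=0$, $q=8$ and $M=\lambda^{K_*}$. The input costs at most $M^{2K_8}$.
\end{proof}

By Theorem~\ref{thm-lower}, the linear growth in $R$ cannot be improved. On large balls of $\V$, the exact constant is already approached with a polynomially small input weight.

\begin{theorem}
For every $\varepsilon>0$ there is $K(\varepsilon)$ such that, whenever $\lambda\ge2$, $R\ge\lambda^{K(\varepsilon)}$ and $0<\rho\le R^{-K(\varepsilon)}$,
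\[
\Big|\frac{\J_\rho^\V(\lambda,R,1)}R-\frac1{6\sqrt5}\Big|\le\varepsilon .
\]
\end{theorem}

\begin{proof}
Increasing $K(\varepsilon)$ makes both $R$ and $R/\lambda^{K_*}$ as large as needed. The lower bound is then Theorem~\ref{thm-lower}.

For the upper bound, take $\beta_1$ from Lemma~\ref{lem-gamma}b. As in Proposition~\ref{prop-kick}, choose a finite $\varepsilon$-net $\{f_i\}\subset C_c^\infty(0,1)$, in the norm of $\X$, for the unit ball of $\V$. Write
\[
f_i=h_i'+\nu_i\beta_1,\qquad h_i\ge0,\qquad2\int_0^1h_i\le\frac1{6\sqrt5}+4\varepsilon .
\]
These objects depend only on $\varepsilon$. Use the $h_i$ together with the eight profiles of Proposition~\ref{prop-sweep}, and take $M=R^7$. Then $q$ depends only on $\varepsilon$.

If $\|w_0\|_\V\le R$, choose $i$ with $\|w_0-Rf_i\|\le\varepsilon R$, and put
\[
T=R^{-5},\qquad z=R(1-t/T)f_i,\qquad v_1=-R\nu_i/T,\qquad\sigma=2Rh_i/T .
\]
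Both $\|g\|$ and $\kappa=\lambda^2+\frac12\sup|z_\xi|$ are at most $C_\varepsilon R^2$, and the size is at most $C_\varepsilon R^6\le M$. For large $R$, Proposition~\ref{prop-realize} gives $\|w(T)\|\le3\varepsilon R+1$, at a state cost of at most $(\frac1{6\sqrt5}+4\varepsilon)R+2$.

Continue with the input of Proposition~\ref{prop-sweep}, which uses the same actuator. The total cost is at most
\[
\Big(\frac1{6\sqrt5}+C\varepsilon\Big)R+C+\lambda^{K_*}+2\rho R^{14K_q}.
\]
For large $K(\varepsilon)$, the last three terms add up to at most $\varepsilon R$. Replacing $\varepsilon$ by a fixed fraction of it proves the claim.
\end{proof}

\section{Linearized Equation}

The following bound is a KS counterpart of the finite-dimensional estimates in \cite{summers}. It involves only the state cost, so it applies to every input weight and every actuator gain.

\begin{proposition}\label{prop-linear}
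Let $\sqrt\lambda\ge30m$ and $b_1,\dots,b_m\in\X$. There is $w_0$ with $\|w_0\|=1$ and $\|w_0\|_\V\le\sqrt\lambda$ such that, for every input, the solution of $w_t=\A w+\sum b_ju_j$ starting from $w_0$ satisfies
\[
\int_0^\infty\|w\|^2dt\ge10^{-3}\lambda^{-2}\exp\Big(\frac{\sqrt\lambda}{3m}\Big).
\]
\end{proposition}

\begin{proof}
Let $H$ be the span of the eigenfunctions of $\A$ with eigenvalues at least $\lambda^2/8$, and let $n=\dim H$. There are at least $\sqrt\lambda/6-1$ integers $i$ with $\sin\frac\pi8\le i\pi/\sqrt\lambda\le\cos\frac\pi8$. On the span of the corresponding functions $\sin i\pi\xi$, one has $\lambda\|f'\|^2-\|f''\|^2\ge\frac18\lambda^2\|f\|^2$. Imposing $f'(0)=f'(1)=0$ and using the min-max principle gives $n\ge\sqrt\lambda/6-3>m$.

By \eqref{form}, all eigenvalues are at most $\lambda^2/4$. So with $c=3\lambda^2/16$, the operator $\A-c$ has norm at most $c/3$ on $H$. Define $k\ge0$ by $k+1=\lfloor(n-1)/m\rfloor$. Then $k+1\ge\sqrt\lambda/(6m)-4$.

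Since $m(k+1)<n$, there is a unit vector $w_0\in H$ with $\inn{\A^iw_0}{b_j}=0$ for $0\le i\le k$ and all $j$. From $\inn{\A w_0}{w_0}\ge0$ and \eqref{poincare}, it follows that $\|w_0'\|^2\le\lambda$. The function
\[
\zeta(t)=\ee^{-ct}\sum_{i=0}^k\frac{(-t)^i}{i!}(\A-c)^iw_0
\]
is orthogonal to every $b_j$, and
\[
\dot\zeta+\A\zeta=\ee^{-ct}\frac{(-t)^k}{k!}(\A-c)^{k+1}w_0 .
\]
Suppose that $I=\int_0^\infty\|w\|^2dt$ is finite. Integrate $\frac d{dt}\inn{w}{\zeta}=\inn{w}{\dot\zeta+\A\zeta}$ over $(0,\infty)$ and apply the Cauchy--Schwarz inequality to obtain
\[
1\le I\Big(\frac c3\Big)^{2k+2}\binom{2k}k(2c)^{-2k-1}\le\frac{cI}{2\cdot9^{k+1}} .
\]
Thus $I\ge\frac{32}3\,9^{-4}\lambda^{-2}\,9^{\sqrt\lambda/(6m)}$, which implies the stated bound.
\end{proof}

On the unit ball, the linearized problem therefore needs at least a constant multiple of $\sqrt\lambda/\log\lambda$ actuators to have polynomial cost. The nonlinear problem needs one.

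The gap is infinite at resonances of the kind described in \cite{cerpa}. Let $\lambda=(k^2+l^2)\pi^2$, where $k\ne l$ are positive integers of the same parity. Then $\cos k\pi\xi-\cos l\pi\xi$ and $l\sin k\pi\xi-k\sin l\pi\xi$ are both eigenfunctions of $\A$ with eigenvalue $k^2l^2\pi^4>0$. Any single actuator is orthogonal to a nonzero combination of them, so the linearized worst-case cost is infinite. Theorems~\ref{thm-upper} and \ref{thm-poly} hold at these values of $\lambda$ as well.

\section{Conclusion}

The worst-case actuator design problem for the nonlinear KS equation has a finite value and an optimal design for every $\lambda\ge2$. With one actuator, its cheap-control value is bounded independently of $\lambda$, and it has been determined asymptotically when $R/\lambda$ is large. At unit input weight, the value grows at most polynomially in $\lambda$, whereas the linearized value grows at least exponentially in $\sqrt\lambda$.

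Several questions are not settled here. For $m\ge2$, the upper and lower constants differ by the factor $2m/(m+1)$. No matching lower bound is given when $R/\lambda$ stays bounded. The exponent $K$ produced by the proof is very large, and its best value is unknown. It also remains to be seen whether comparable performance is possible with feedback, or with actuators confined to a subinterval.

\end{document}
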